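# Learning the Exponent of a Generalized Bridge Prior from Few Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized bridge prior of Xiang and Jones treats the penalty exponent $\alpha$ as unknown. We determine what its posterior learns when the sample size $n$ is a small power of the dimension $p$ and the design is Gaussian. The prior has a tail index $a$ proportional to $\alpha$. For $2<a<8$ the critical sample size is $p^{1-2/a}\log p$, and we find the exact testing error at that size. For $a>8$ the critical power of $p$ is $3/4$. Below the critical power the posterior converges to an explicit truncation of the prior. In a range above it, for $2<a<8$, the posterior is normal with a variance that we compute. The main tool applies to general symmetric priors with more than two moments: up to scale, the whole regression data set can be simulated in total variation from a Gaussian sequence model with signal-to-noise ratio about $n/p$. We find the optimal power of $p$ up to which this holds.

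## 1 Introduction

Bridge regression (Frank and Friedman, 1993) fits a linear model with $n$ observations and $p$ predictors by minimizing
$$
\|Y-X\beta\|^2+\lambda\sum_{j=1}^p|\beta_j|^\alpha .
$$
The exponent selects the method, with the lasso at $\alpha=1$ and ridge regression at $\alpha=2$. A Bayesian can leave this choice to the data. Polson et al. (2014) put a prior on $\alpha\in(0,1)$. Xiang and Jones (2017) give each coefficient its own random $\lambda_j$, allow $\alpha$ to exceed 2, and read the marginal posterior of $\alpha$ as a guide to the appropriate penalty. One of their examples has $p>n$.

When $p$ is much larger than $n$, it is not clear that this posterior carries any information. Each response is a sum of $p$ independent terms, and the central limit theorem tends to erase their shape. We ask how many observations are needed to learn $\alpha$, and what the posterior reports when there are too few.

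The closest work concerns empirical Bayes regression. Griffin and Hoff (2020) test and estimate a bridge exponent through the kurtosis of a least squares or ridge estimate. Lee and Deb (2026) give limit theory for parametric priors when $p=o(n)$. Fan et al. (2026) estimate the moments of a light-tailed prior from a sublinear number of observations, and identify $p^{1-o(1)}$ as the sample size for recovering the prior nonparametrically. These results do not answer our question. The random $\lambda_j$ produce polynomial tails, and with the hyperparameters used by Xiang and Jones the kurtosis is infinite for every $\alpha$.

There is also work on when a projection of a product measure is nearly Gaussian (Reeves, 2017; Bubeck and Ganguly, 2018). Under a spectral gap assumption, the latter paper bounds the relative entropy by roughly $n^2/p$. The idea that regression behaves like a collection of scalar Gaussian channels is familiar from Guo and Verdú (2005) and Bayati and Montanari (2011), where it describes individual coordinates or empirical distributions. To approximate the posterior of a hyperparameter we need it for the joint law of all the data.

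We prove such a statement in total variation. If the prior has $b$ moments, $2<b\le8$, it holds for $n=o(p^{(b-2)/(b-1)})$, and this power is optimal. The range extends beyond the point where the data stop looking Gaussian, so it covers the onset of learning. When the tail index is between 2 and 8, the first information about $\alpha$ comes from the few coefficients large enough to be seen individually. As $n$ grows, the exponents therefore become learnable in increasing order. If the true exponent is not yet learnable, the posterior rules out those that are and otherwise retains the prior, given the coefficient variance.

Section 2 sets out the model. Section 3 states the reduction to a sequence model and then three results on the exponent. Section 4 contains final remarks, and the proofs are in the appendix.

## 2 Hierarchical Model

Let $X$ be an $n\times p$ matrix of independent $\mathrm N(0,1)$ entries, independent of the parameters. The model of Xiang and Jones (2017) is
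$$
\begin{aligned}
Y\mid X,\beta,\gamma&\sim \mathrm N(X\beta,\gamma^{-1}I_n),\\
\nu(\beta_j\mid\gamma,\lambda_j,\alpha)&\propto\exp\{-\gamma\lambda_j|\beta_j|^\alpha/2\},\\
\lambda_j&\sim\tfrac12\mathrm{Gamma}(e_1,f_1)+\tfrac12\mathrm{Gamma}(e_2,f_2),
\end{aligned}
$$
with the pairs $(\beta_j,\lambda_j)$ conditionally independent, and with independent priors $\gamma\sim\mathrm{Gamma}(e_3,f_3)$ and $\alpha\sim\mathrm{Unif}(k_1,k_2)$. All hyperparameters are fixed and positive.

Integrating out $\lambda_j$ leaves a mixture of two densities proportional to $(f_i+\gamma|\beta_j|^\alpha/2)^{-e_i-1/\alpha}$. Its tail index is
$$
a=e_*\alpha,\qquad e_*=\min(e_1,e_2).
$$
If $a>2$, the standard deviation of $\beta_j$ given $(\alpha,\gamma)$ is
$$
\tau=\gamma^{-1/\alpha}\tau_\alpha,\qquad \tau_\alpha^2=4^{1/\alpha}\,\frac{\Gamma(3/\alpha)}{\Gamma(1/\alpha)}\,E\lambda_1^{-2/\alpha}.
$$
The standardized coefficients $\xi_j=\beta_j/\tau$ then have a bounded, positive, continuous, symmetric density $g_\alpha$ that does not involve $\gamma$. Uniformly for $\alpha$ in compact subsets of $(2/e_*,\infty)$,
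$$
P(|\xi_1|>x)\sim C_\alpha x^{-a}\ \ (x\to\infty),\qquad
\sup_x\big|\partial_\alpha\log g_\alpha(x)+e_*\log_+|x|\big|<\infty, \tag{1}
$$
where $C_\alpha$ is positive and smooth in $\alpha$. For the second claim, note that the $i$th mixture component has logarithmic derivative $-e_i\log_+|x|+O(1)$ and relative weight $O(|x|^{-(e_i-e_*)\alpha})$ at infinity.

On $\{a>2\}$, a change of variables shows that the prior density of $(\alpha,\log\tau)$ is proportional to the bounded continuous function
$$
\nu(\alpha,\tau)=\alpha\,(\tau_\alpha/\tau)^{\alpha e_3}\exp\{-f_3(\tau_\alpha/\tau)^\alpha\}. \tag{2}
$$

We write $Q(\cdot\mid X,Y)$ for the marginal posterior of $\alpha$. In statements about $Q$, the data come from the hierarchical model, and $\alpha^0$ and $\tau^0$ are the values that generated them. A statement holds *on* an event if it holds conditionally on that event, whenever the event has positive probability. The posterior is *consistent* if $Q(|\alpha-\alpha^0|>\epsilon\mid X,Y)\to0$ in probability for every $\epsilon>0$.

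Throughout, $r=n/p$, $\phi$ is the standard normal density, $d_{TV}$ is total variation distance, and limits are taken as $p\to\infty$.

## 3 Theory

We first compare regression with a sequence model for a general prior. We then apply the comparison to the exponent.

### 3.1 Reduction to a Sequence Model

Rescale the minimum norm interpolator by setting
$$
\hat\beta=X^T(XX^T)^{-1}Y,\qquad Z=R\,\hat\beta/\|\hat\beta\|, \tag{3}
$$
where $R\sim\chi_p$ is independent of everything else. Observing $(X,Z)$ is equivalent to observing $(X,Y/\|Y\|)$ and the ancillary variable $R$. Let $P_g$ be the law of $(X,Z)$ when $Y=X\xi$ and the $\xi_j$ are independent with density $g$. Lemma 3 below shows that the noise in the model of Section 2 is negligible.

Let $m_g$ be the density of $\sqrt r\,\xi_1+\sqrt{1-r}\,N_1$, where $N_1$ is an independent standard normal variable. Define a second law $S_g$ for $(X,Z)$ as follows.

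1. Draw $Z_1,\dots,Z_p$ independently from $m_g$.
2. Draw a uniformly random $(n-1)$-dimensional subspace $\mathcal H$ of $Z^\perp$.
3. Draw $X$ from the law of a Gaussian matrix given that its row space is $\mathbb RZ\oplus\mathcal H$.

The last two steps do not involve $g$. Thus $Z$ is sufficient under $S_g$, and the likelihood is $\prod_j m_g(Z_j)$.

**Theorem 1.** *Let $g$ be a bounded symmetric density with variance one, and let $n\to\infty$ with $n=o(p)$.*

*(a) If $E|\xi_1|^b<\infty$ for some $2<b\le8$ and $n=o(p^{(b-2)/(b-1)})$, then $d_{TV}(P_g,S_g)\to0$.*

*(b) The distance stays bounded away from zero in each of the following cases:*

- *(i) $E\xi_1^8<\infty$, $E\xi_1^4\ne3$, and $\liminf n/p^{6/7}>0$;*
- *(ii) $P(|\xi_1|>x)\sim Cx^{-a}$ with $C>0$ and $a>2$, and $\log n/\log p\to\theta$ with $(a-2)/(a-1)<\theta<1$.*

*Proof.* See Appendix A. ∎

Part (b) shows that the power of $p$ in (a) cannot be raised for any $b$.

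### 3.2 Posterior Consistency

Suppose that $\log n/\log p\to\theta\in(0,1)$, and define
$$
\alpha_\theta=\frac{2}{e_*(1-\theta)} .
$$

**Theorem 2.** *(a) The posterior is consistent on $\{\alpha^0<\alpha_\theta\}$.*

*(b) If $\theta<3/4$, then on $\{\alpha^0>\alpha_\theta\}$ the posterior converges in total variation, in probability, to the law with density proportional to*
$$
\nu(\alpha,\tau^0)\,1\{\max(k_1,\alpha_\theta)<\alpha<k_2\}.
$$

*(c) If $\theta>3/4$, the posterior is consistent without restriction on $\alpha^0$.*

*Proof.* See Appendix B. ∎

*Remark 1.* Xiang and Jones use $e_*=1$ and $[k_1,k_2]=[0.5,4]$. With these values, every exponent up to 2 is learned from any positive power of $p$ observations. The difficulty lies in the range $\alpha>2$ that they introduce for dense problems. For example, if $n=p^{1/3}$ and $\alpha^0>3$, the limiting posterior is spread over $(3,4)$ and depends on the truth only through the coefficient variance.

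### 3.3 The Critical Sample Size

For $2<a<8$, a coefficient can be seen in $Z$ when $|\xi_j|$ exceeds about $\{a\log(1/r)/r\}^{1/2}$. The expected number of such coefficients is asymptotic to
$$
\Lambda_p(\alpha)=p\,C_\alpha\left\{\frac{r}{a\log(1/r)}\right\}^{a/2}.
$$
The transition occurs when this number is of order one. Since the scale of $Y$ is confounded with $\gamma$, we state the result for scale-invariant tests. Let $F_{\alpha,\gamma}$ be the law of $(X,Y/\|Y\|)$ given $(\alpha,\gamma)$.

**Theorem 3.** *Fix $\alpha<\alpha'$ and $\gamma,\gamma'>0$, and suppose that $2<a=e_*\alpha<8$. If $n\sim c\,p^{1-2/a}\log p$ with $0<c<\infty$, then*
$$
d_{TV}(F_{\alpha,\gamma},F_{\alpha',\gamma'})\to1-\exp\{-C_\alpha(c/2)^{a/2}\}.
$$

*Proof.* See Appendix C. ∎

The smallest attainable sum of error probabilities is thus the Poisson probability of seeing no coefficient. It does not depend on $\alpha'$. The distance is nondecreasing in $n$, so it tends to 0 or 1 when $n/(p^{1-2/a}\log p)$ tends to 0 or $\infty$, respectively.

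### 3.4 Posterior Normality

Once many coefficients are visible, their number determines the precision of the posterior. Put
$$
I_p(\alpha)=\tfrac14e_*^2\log^2(p/n)\,\Lambda_p(\alpha),
$$
and let $\hat\alpha$ be the posterior median.

**Theorem 4.** *Suppose that $\log n/\log p\to\theta\in(0,1)$. On the event*
$$
1+\frac1{1-\theta}<e_*\alpha^0<\min\Big\{\frac2{1-\theta},\,8\Big\},
$$
*we have*
$$
d_{TV}\Big(Q(\cdot\mid X,Y),\ \mathrm N\big(\hat\alpha,\,I_p(\alpha^0)^{-1}\big)\Big)\to0\quad\text{in probability},
$$
*and $I_p(\alpha^0)^{1/2}(\hat\alpha-\alpha^0)$ converges in distribution to $\mathrm N(0,1)$.*

*Proof.* See Appendix C. ∎

*Remark 2.* The information $I_p$ has order $n^{a/2}p^{1-a/2}(\log p)^{2-a/2}$. It grows faster than linearly in $n$, because more observations bring more coefficients into view.

## 4 Final Remarks

The local penalties in the generalized bridge prior tie the exponent to the tail index. For $2<a<8$, this allows $\alpha$ to be learned from far fewer than $p^{3/4}$ observations. In the range of Theorem 4, the likelihood for $\alpha$ is asymptotically a function of the number of very large coefficients. A concentrated posterior there is evidence about the tails, and says something about the penalty near zero only through the assumed form of the prior.

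Our proofs use the rotation invariance of the design, and the posterior statements assume that the model is correct. We have not treated $a\ge8$ at the borderline $\theta=3/4$. For $2<a<8$ and $\theta\ge(a-2)/(a-1)$, Theorem 2 gives consistency, but we do not know whether the normal limit of Theorem 4 persists.

## Appendix A. Proof of Theorem 1

The letters $C$ and $c$ denote positive constants that do not depend on $n$ or $p$, and $\|\cdot\|_{(j)}$ is the norm of $L^j(\phi)$. We always take $r$ to be sufficiently small.

We begin with two scalar estimates. In them $\xi\sim g$ is symmetric with variance one, and $Z=\sqrt r\,\xi+\sqrt{1-r}\,N$. The density of $\mathrm N(\sqrt r x,1-r)$ relative to $\phi$ is
$$
M(z,x)=(1-r)^{-1/2}\exp\Big\{\frac{2\sqrt r\,xz-rx^2-rz^2}{2(1-r)}\Big\}.
$$
Set $\ell(z)=m_g(z)/\phi(z)=EM(z,\xi)$, and define
$$
\mathcal Ts(z)=E\big[s(\xi)M(z,\xi);\,|\xi|\le r^{-1/2}\big],\qquad \ell_0=\mathcal T1 .
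$$
Averaging over the sign of $\xi$ gives
$$
\ell(z)\ge\ell_0(z)\ge c\exp(-rz^2),\qquad\text{so that}\qquad\|1/\ell_0\|_{(2)}\le C. \tag{4}
$$

**Lemma 1.** *Let $s$ be even with $E[s(\xi)(\xi^2-1)]=0$. Let $2\le b'\le4$ and $K=E[|s(\xi)|(1+|\xi|^{b'})]$. Then*
$$
\|\mathcal Ts-Es(\xi)\|_{(4)}+\|(\mathcal Ts)'\|_{(4)}\le CKr^{b'/2}.
$$

*Proof.* Let $h_i$ be the orthonormal Hermite polynomials. Mehler's formula $M(z,x)=\sum_i r^{i/2}h_i(x)h_i(z)$ gives $\mathcal Ts=\sum_i c_ih_i$, where
$$
c_i=r^{i/2}E\big[s(\xi)h_i(\xi);\,|\xi|\le r^{-1/2}\big].
$$
The odd coefficients vanish. Both $c_0-Es(\xi)$ and $c_2$ can be written as integrals over $|\xi|>r^{-1/2}$, and so are at most $Kr^{b'/2}$ in absolute value.

The identity $\sqrt{i!}\,h_i(x)=E(x+\sqrt{-1}N)^i$ and the bound $(E|N|^i)^{1/i}\le\sqrt i$ give $|h_i(x)|\le2^i|x|^i/\sqrt{i!}+4^i$. Hence, for $i\ge4$,
$$
|c_i|\le Kr^{b'/2}2^i/\sqrt{i!}+K(4\sqrt r)^i .
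$$
Now sum over $i$, using $h_i'=\sqrt i\,h_{i-1}$ and the hypercontractive inequality $\|h_i\|_{(4)}\le3^{i/2}$ (Janson, 1997, Chapter 5). ∎

**Lemma 2.** *If $E|\xi|^b<\infty$ with $2<b\le8$, then*
$$
\int(\sqrt{m_g}-\sqrt\phi)^2=O(r^{b/2}),\qquad \Delta:=E\big(E[\xi\mid Z]-\sqrt rZ\big)^2=O(r^{b/2-1}).
$$

*Proof.* Apply Lemma 1 with $s=1$ and $b'=\min(b,4)\ge b/2$. The first quantity is at most $2\|\ell_0-1\|_{(2)}^2+2P(|\xi|>r^{-1/2})=O(r^{b/2})$.

Since $\partial_z\log M=(\sqrt rx-rz)/(1-r)$, we have $\Delta=(1-r)^2r^{-1}\int(\ell'^2/\ell)\,\phi$. Also $\int\{(\partial_zM)^2/M\}\,\phi=rx^2+r^2/(1-r)$. By the Cauchy–Schwarz inequality and (4),
$$
\int\frac{\ell'^2}{\ell}\,\phi\le\|\ell_0'\|_{(4)}^2\,\|1/\ell_0\|_{(2)}+E\Big[r\xi^2+\frac{r^2}{1-r};\,|\xi|>r^{-1/2}\Big]=O(r^{b/2}).\qquad∎
$$

*Proof of Theorem 1(a).* From now on $\xi$, $N$ and $Z$ are $p$-vectors. The hypothesis says that $nr^{b-2}\to0$. By Lemma 2, taking $B$ to be $r^{-1/2}$ times a factor that tends to zero slowly enough gives
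$$
rB^2\to0,\qquad \sqrt n\,E[\xi_1^2;|\xi_1|>B]\to0,\qquad\sqrt n\,\Delta\to0. \tag{5}
$$
Truncating at $B$, and applying Chebyshev's inequality to the bounded part and Markov's inequality to the rest, yields
$$
\sqrt n\,(\|\xi\|^2/p-1)\to0\quad\text{in probability}. \tag{6}
$$
Let $\mathcal H$ be the intersection of the row space of $X$ with $Z^\perp$. The conditional law of $X$ given $(Z,\mathcal H)$ is the same under $P_g$ and $S_g$. It therefore suffices to compare the laws of $(Z,\mathcal H)$.

*Step 1: the law of $(\xi,Z)$.* Put $\omega=\xi/\|\xi\|$. In the regression model, $\hat\beta$ is the projection of $\xi$ on a uniformly random $n$-dimensional subspace. Its cosine with $\omega$ is positive, with square distributed as $\mathrm{Beta}(n/2,(p-n)/2)$. Hence, given $\xi$,
$$
\langle Z,\omega\rangle\sim\chi_n,\qquad\|Z-\langle Z,\omega\rangle\omega\|^2\sim\chi^2_{p-n}, \tag{7}
$$
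and the direction of $Z-\langle Z,\omega\rangle\omega$ is uniform in $\omega^\perp$, all three being independent. Every vector in $\mathcal H$ is orthogonal to $\xi$. By rotation invariance, $\mathcal H$ given $(\xi,Z)$ is uniform among the $(n-1)$-dimensional subspaces of $\{\xi,Z\}^\perp$.

Let $\mathbb S$ be the law under which $Z=\sqrt r\,\xi+\sqrt{1-r}\,N$ and $\mathcal H$ has this same conditional distribution. Define
$$
T=\langle N,\omega\rangle,\qquad w=\sqrt2\exp(-T^2/2).
$$
Then $w\,d\mathbb S$ is a probability law. It has the description just given, with the two laws in (7) replaced by $\mathrm N(\sqrt r\|\xi\|,(1-r)/2)$ and $(1-r)\chi^2_{p-1}$.

Now $\chi_n-\sqrt n$ tends to $\mathrm N(0,1/2)$ in total variation, and $\sqrt r\|\xi\|-\sqrt n\to0$ in probability by (6). Both chi-square laws, centered by $p-n$ and divided by $\sqrt{2p}$, tend to $\mathrm N(0,1)$ in total variation. So the regression law of $(\xi,Z,\mathcal H)$ is within $o(1)$ of $w\,d\mathbb S$. We work under $\mathbb S$ in the remaining steps.

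*Step 2: the weight averages out.* Let $\Pi_Z$ be the conditional law of $\xi$ given $Z$, which is a product measure. Draw a conditionally independent copy $\xi'$ from $\Pi_Z$, and use primes for the quantities built from $(\xi',Z)$. In particular, $N'=(Z-\sqrt r\xi')/\sqrt{1-r}$.

The density of $(\xi_1,\xi_1',Z_1)$ is
$$
g(x)g(x')M(z,x)M(z,x')\phi(z)/\ell(z),
$$
which tends pointwise to $g(x)g(x')\phi(z)$. Each of $\xi_1N_1$ and $\xi_1'N_1'$ has a fixed law with mean zero and variance one. Their product is therefore uniformly integrable, and their covariance tends to zero. The Lindeberg theorem and $\|\xi\|^2/p\to1$ show that $(T,T')$ tends in law to $\mathrm N(0,I_2)$. Hence $Eww'\to1$. Since $Ew=1$,
$$
E[w\mid Z]\to1\quad\text{in }L^2. \tag{8}
$$

*Step 3: the overlap of two copies.* Let $u=Z/\|Z\|$ and $\eta=\xi-\sqrt rZ$. Let $v=\eta-\langle\eta,u\rangle u$, which is the projection of $\xi$ on $Z^\perp$. From (6) and the identity
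$$
Z_j\eta_j=\sqrt r(1-r)(\xi_j^2-N_j^2)+\sqrt{1-r}\,(1-2r)\,\xi_jN_j
$$
we get $\langle\eta,u\rangle=O_P(1)$. Write $\eta=\bar\eta+d$, where
$$
\bar\eta_j=\xi_j1\{|\xi_j|\le B\}-E[\xi_j1\{|\xi_j|\le B\}\mid Z_j].
$$
Then $d_j$ is the sum of $E[\xi_j\mid Z_j]-\sqrt rZ_j$ and the conditionally centered version of $\xi_j1\{|\xi_j|>B\}$. By (5),
$$
Ed_1^2\le\Delta+E[\xi_1^2;|\xi_1|>B]=o(n^{-1/2}).
$$
We can therefore choose $\delta$ with $n\delta^2\to0$ so that the event
$$
G=\big\{\|\xi\|^2,\|Z\|^2,\|\eta\|^2\le2p,\quad\|v\|^2\ge p/2,\quad\|d\|^2+\langle\eta,u\rangle^2\le p\delta\big\}
$$
has probability tending to one.

Fix $Z$. Let $\mu$ be the restriction of $\Pi_Z$ to $G$, without renormalization, and let $\rho$ be the cosine between $v$ and $v'$. We claim that, uniformly in $Z$,
$$
\iint\big\{(1-\rho^2)^{-n/2}-1\big\}\,d\mu\,d\mu\to0. \tag{9}
$$
To see this, expand
$$
\langle v,v'\rangle=\langle\bar\eta,\eta'\rangle+\langle d,\bar\eta'\rangle+\big\{\langle d,d'\rangle-\langle\eta,u\rangle\langle\eta',u\rangle\big\}.
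$$
When both copies lie in $G$, the term in braces is at most $p\delta$ in absolute value. Under $\Pi_Z$, the $\bar\eta_j$ are independent and centered, and each lies in an interval of length $2B$. Apply Hoeffding's inequality to the first term given $\xi'$, and to the second given $\xi$. This gives
$$
(\mu\otimes\mu)(|\rho|>2\delta+t)\le4\exp(-Jnt^2),\qquad J=1/(64rB^2)\to\infty. \tag{10}
$$
Since $n\delta^2\to0$, it follows that $\iint\{\exp(n\rho^2)-1\}\,d\mu\,d\mu\to0$. This handles the region $\rho^2\le1/2$, where $(1-\rho^2)^{-n/2}\le\exp(n\rho^2)$.

For the other region, note that $g$ is bounded and $m_g(z)\ge c\exp(-2z^2)$. Hence $\Pi_Z$ has density at most $C^p$ when $\|Z\|^2\le2p$. If $1-\rho^2\le t^2$, then $\xi$ lies within $t\sqrt{2p}$ of the plane spanned by $Z$ and $\xi'$. The set of such $\xi$ with $\|\xi\|^2\le2p$ has volume at most $C^pt^{p-2}$. Therefore $\iint(1-\rho^2)^{-p/4}d\mu\,d\mu\le C^p$, and Hölder's inequality gives $\iint(1-\rho^2)^{-n}d\mu\,d\mu\le C^{4n}$. By the Cauchy–Schwarz inequality and (10), the region $\rho^2>1/2$ contributes at most $2C^{2n}\exp(-Jn/8)\to0$. This proves (9).

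*Step 4: the subspace is uninformative.* Keep $Z$ fixed, and let $U_Z$ be the uniform law on the $(n-1)$-dimensional subspaces of $Z^\perp$. Let $f$ be the density of $v/\|v\|$ under $w\,d\mu$, relative to the uniform law on the unit sphere of $Z^\perp$. The induced measure for $\mathcal H$ has a density $D$ relative to $U_Z$, and $D(\mathcal H)$ is the average of $f$ over the unit sphere of $Z^\perp\cap\mathcal H^\perp$. Such averages over random subspaces were studied by Klartag and Regev (2011).

Draw $\mathcal H$ from $U_Z$, and then two independent uniform points on the unit sphere of $Z^\perp\cap\mathcal H^\perp$. The pair is invariant under rotations of $Z^\perp$, and its inner product has density proportional to $(1-\rho^2)^{(p-n-3)/2}$. For two independent uniform points on the sphere of $Z^\perp$, the exponent is $(p-4)/2$. So the first pair has density $c_0(1-\rho^2)^{-(n-1)/2}$ relative to the second, and $c_0\le1$ because this density integrates to one.

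Put $\bar w=\int w\,d\mu=\int D\,dU_Z$. Since $ww'\le2$,
$$
\int(D-\bar w)^2\,dU_Z\le2\iint\big\{(1-\rho^2)^{-n/2}-1\big\}\,d\mu\,d\mu\to0 .
$$
Finally, $\bar w=E[w1_G\mid Z]\to1$ in $L^1$ by (8), and $G^c$ has vanishing mass under $w\,d\mathbb S$. The law of $(Z,\mathcal H)$ under $w\,d\mathbb S$ is thus within $o(1)$ of $m_g^{\otimes p}(z)\,dz\,U_z(d\mathcal H)$, which is its law under $S_g$. ∎

*Proof of Theorem 1(b).* For a vector $f=f(Z)$, let $y$ be the unit vector along its projection on $Z^\perp$, chosen arbitrarily in $Z^\perp$ if that projection vanishes. Let $V$ be the squared length of the projection of $y$ on $\mathcal H$.

Under $S_g$, $V\sim\mathrm{Beta}((n-1)/2,(p-n)/2)$, so $\sqrt{n/2}\,(V/r-1)$ tends in law to $\mathrm N(0,1)$. In the regression model, $V$ is a $\mathrm{Beta}((n-1)/2,(p-n-1)/2)$ variable multiplied by $1-\cos^2(y,v)$, and
$$
\cos^2(y,v)\ge\frac{\langle f,v\rangle^2}{\|f\|^2\|\xi\|^2}.
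$$
It is therefore enough to find $f$ such that $\sqrt n\cos^2(y,v)\ge c$ with probability tending to one.

In case (i), (6) holds because $E\xi_1^4<\infty$. Step 1 applies and $w$ is bounded, so we may compute under $\mathbb S$. Take $f_j=Z_j^3$. Then $\|f\|^2/p\to15$ in probability, and
$$
\langle f,v\rangle=p\,(E\xi_1^4-3)\,r^{3/2}(1-r)+O_P(\sqrt p).
$$
Since $pr^3\to\infty$, we obtain $\sqrt n\cos^2(y,v)\ge c\,(n^7/p^6)^{1/2}$ with probability tending to one.

In case (ii), (7) lets us write $Z=A_1\sqrt r\,\xi+A_2N$, with $N$ standard normal and scalars $A_1,A_2\to1$ in probability. Take $f_j=Z_j1\{|Z_j|>\log p\}$. Since $\max_j|N_j|=O_P(\sqrt{\log p})$, we have $v_j=r^{-1/2}Z_j(1+o_P(1))$ uniformly on the support of $f$. Hence $\cos^2(y,v)\ge(1+o_P(1))\|f\|^2/n$. With probability tending to one, the support contains every $j$ with $\sqrt r|\xi_j|>2\log p$, and there are $p^{1+o(1)}r^{a/2}$ such indices. Thus $\sqrt n\cos^2(y,v)\ge p^{o(1)}(nr^{a-2})^{1/2}\to\infty$. ∎

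## Appendix B. Proof of Theorem 2

Two preliminary results connect Theorem 1 with the model of Section 2. In both, $n\to\infty$ and $n=o(p)$.

**Lemma 3.** *Given $(\alpha,\gamma)$ with $e_*\alpha>2$, the total variation distance between the laws of $(X,Y)$ and $(X,X\beta)$ tends to zero.*

*Proof.* Write $Y/\tau=X\xi+\sigma\varepsilon$, with $\sigma$ fixed and $\varepsilon$ standard normal. Since $g_\alpha\ge c\phi$, we can generate $\xi$ by placing each index in a set $S$ with probability $c$, drawing $\xi_S$ standard normal, and drawing the other coordinates from the residual density.

Condition on $S$, $X$, $\varepsilon$ and $\xi_{S^c}$. Adding the noise has the same effect as shifting $\xi_S$ by $y=\sigma X_S^T(X_SX_S^T)^{-1}\varepsilon$, which changes its law by at most $\|y\|$ in total variation. We have $|S|/p\to c$ in probability, and $E[\|y\|^2\mid S]=\sigma^2n/(|S|-n-1)$ when $|S|>n+1$. Hence $\|y\|\to0$ in probability. ∎

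Let $A\subset[k_1,k_2]\cap(2/e_*,\infty)$ be an interval of positive length. The *sequence model on $A$* draws $(\alpha,\tau)$ from the prior given $\alpha\in A$, and then draws $Z\sim m_\alpha^{\otimes p}$, where $m_\alpha=m_{g_\alpha}$. Its posterior $\tilde Q(\cdot\mid\tau,Z)$ has density proportional to $1_A(\alpha)\,\nu(\alpha,\tau)\prod_jm_\alpha(Z_j)$. In the regression model, put $\hat\tau=\|\hat\beta\|/\sqrt n$.

**Lemma 4.** *Suppose that Theorem 1(a) applies to $g_\alpha$ for each $\alpha\in A$, and that $Q(A\mid X,Y)\to1$ in probability on $\{\alpha^0\in A\}$. Then, on this event, the law of $(\alpha^0,\hat\tau,Z)$ is within $o(1)$ of the sequence model on $A$ in total variation. Moreover, $\hat\tau/\tau^0\to1$ and*
$$
d_{TV}\big(Q(\cdot\mid X,Y),\tilde Q(\cdot\mid\hat\tau,Z)\big)\to0
$$
*in probability.*

*Proof.* If two joint laws of a parameter and data are within $\epsilon$ in total variation, the expected distance between their posteriors is at most $2\epsilon$. By the assumption on $Q(A\mid X,Y)$, we may restrict the prior to $A$. By Lemma 3 and dominated convergence, we may also take $Y=X\beta$.

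Then $\hat\tau=\tau^0V$, where $\sqrt n\,V$ is the length of the projection of $\xi$ on the row space of $X$. We have $V\to1$ in probability, and $(V,X,Z)$ is independent of $\tau^0$ given $\alpha^0$. The variable $\log\tau^0$ has a conditional density, and translation is continuous in $L^1$. So replacing $\hat\tau$ by $\tau^0$ changes the law of $(\alpha^0,\hat\tau,X,Z)$ by $o(1)$.

By Theorem 1(a) and dominated convergence, replacing $P_{g_\alpha}$ by $S_{g_\alpha}$ costs another $o(1)$. The posterior under the resulting law is $\tilde Q$. Since $(\hat\tau,X,Z)$ is equivalent to $(X,Y,R)$, the result follows. ∎

We will also use the following observation. If $\alpha^*$ is drawn from the posterior, then $\alpha^*$ and $\alpha^0$ are exchangeable given the data. Any estimator is therefore as close to $\alpha^*$, in distribution, as it is to $\alpha^0$.

*Proof of Theorem 2.* (a) Condition on $(\beta,\gamma)$ and put $\varsigma^2=\|\beta\|^2+\gamma^{-1}$. The $j$th column of $X$ is $x_j=\beta_jY/\varsigma^2+\zeta_j$, where $\zeta_j$ is independent of $Y$ and has independent centered normal entries of variance at most one. Hence
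$$
\hat b:=\max_j|x_j^TY|/n=(1+o_P(1))\max_j|\beta_j|+O_P\big(\varsigma\sqrt{\log p/n}\big).
$$
Let $a=e_*\alpha^0$. Since the tails are asymptotically Pareto with index $a$, in probability
$$
\frac{\log\max_j|\beta_j|}{\log p}\to\frac1a,\qquad\frac{\log\varsigma}{\log p}\to\max\Big(\frac12,\frac1a\Big).
$$
Consequently
$$
\max\Big\{\frac{\log\hat b}{\log p},\frac{1-\theta}2\Big\}\to\frac1{e_*\min(\alpha^0,\alpha_\theta)} .
$$
By exchangeability, $\min(\alpha^*,\alpha_\theta)-\min(\alpha^0,\alpha_\theta)\to0$ in probability. This proves (a).

Since the prior has no atoms, it also follows that
$$
P(\alpha^*\le\alpha_\theta<\alpha^0)=P(\alpha^0\le\alpha_\theta<\alpha^*)\to0.
$$
So the second hypothesis of Lemma 4 holds for $A=[k_1,k_2]\cap(\alpha_\theta,\infty)$. By (a), it also holds for any interval below $\alpha_\theta$.

(b) Take $A=[k_1,k_2]\cap(\alpha_\theta,\infty)$. For $\alpha\in A$, choose $b$ with $2/(1-\theta)<b<\min(e_*\alpha,8)$. Then $pr^{b/2}\to0$, and hence $nr^{b-2}=pr^{b-1}\to0$. Thus Theorem 1(a) and Lemma 4 apply.

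By Lemma 2 and subadditivity of the squared Hellinger distance, $d_{TV}(m_\alpha^{\otimes p},\phi^{\otimes p})\to0$ for each $\alpha\in A$. The sequence model is therefore within $o(1)$ of one in which $Z$ is independent of $(\alpha,\tau)$. So $Q$ is asymptotically the law with density proportional to $1_A(\alpha)\nu(\alpha,\hat\tau)$. Since (2) is bounded and continuous, we may replace $\hat\tau$ by $\tau^0$.

(c) By exchangeability it suffices to find a consistent estimator. We may therefore discard observations, assume $3/4<\theta<6/7$, and show that the resulting posterior is consistent. By (a), only $A=[k_1,k_2]\cap(\alpha_\theta,\infty)$ remains. There $e_*\alpha>8$, so Theorem 1(a) applies with $b=8$, and Lemma 4 reduces the problem to the sequence model.

As in Griffin and Hoff (2020), we use the excess kurtosis $\kappa(\alpha)$ of $g_\alpha$. The statistic $(pr^2)^{-1}\sum_j(Z_j^4-3)$ has mean $\kappa(\alpha)$ and variance $O(1/(pr^4))\to0$. It remains to check that the continuous function $\kappa$ is strictly monotone.

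With $y=1/\alpha$ and $\Psi(t)=\log E\lambda_1^{-t}$,
$$
\log(\kappa+3)=\log\frac{\Gamma(5y)\Gamma(y)}{\Gamma(3y)^2}+\{\Psi(4y)-2\Psi(2y)\}.
$$
The second term is nondecreasing in $y$ because $\Psi$ is convex. The first has derivative $\{f(5y)+f(y)-2f(3y)\}/y$, where $f(x)=x\Gamma'(x)/\Gamma(x)$. This derivative is positive, because $f$ differs by an affine function from the strictly convex function $\sum_{k\ge1}\{x/k-x/(x+k)\}$. ∎

## Appendix C. Proof of Theorems 3 and 4

Both proofs use one scalar estimate. It rests on the truncation familiar from sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004).

Fix $\alpha$ with $2<a<8$. Let $\xi\sim g_\alpha$ and $Z=\sqrt r\,\xi+\sqrt{1-r}\,N$, and put
$$
L=\log(1/r),\qquad t=\sqrt{aL},\qquad U=\{\sqrt r|\xi|>t\},\qquad q=P(U)\sim\Lambda_p(\alpha)/p .
$$
Any quantity of order $r^{a/2+c}$ is $o(q)$. We fix $b'$ with $\max(2,a/2)<b'<\min(a,4)$, so that $r^{b'}=o(q)$. This is where $a<8$ is needed.

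For $0<\epsilon<1/4$, define the events
$$
D_0=\{\sqrt r|\xi|\le1\},\quad D_1=\{1<\sqrt r|\xi|\le(1-2\epsilon)t\},\quad D_2=\{\sqrt r|\xi|>(1-2\epsilon)t\},
$$
and $V=\{|Z|>(1+\epsilon)t\}$. Let $\ell_1(z)=E[M(z,\xi);D_1]\,1\{|z|\le(1-\epsilon)t\}$.

**Lemma 5.** *As $r\to0$,*
$$
P(D_1,|Z|>(1-\epsilon)t)+\|\ell_1\|_{(2)}^2=o(q).
$$
*Eventually $P(V\triangle D_2)+P(U\triangle D_2)\le C\epsilon q$, where $C$ does not depend on $\epsilon$.*

*Proof.* We have $P(D_1)\le Cr^{a/2}$. The first probability is at most $P(D_1)P(|N|>\epsilon t)\le Cr^{a(1+\epsilon^2)/2}$. Since $M(z,x)\le C\exp(z^2/2)$,
$$
\|\ell_1\|_{(2)}^2\le P(D_1)\sup\ell_1\le Cr^{a-a(1-\epsilon)^2/2}.
$$
Both bounds are $o(q)$.

Next, $P(V\cap D_0)\le P(|N|>(1+\epsilon)t-1)=o(q)$, so $P(V\setminus D_2)=o(q)$. Given $\sqrt r|\xi|>(1+2\epsilon)t$, the event $V$ has probability tending to one. The last claim now follows from $P(\sqrt r|\xi|>(1\pm2\epsilon)t)\sim(1\pm2\epsilon)^{-a}q$. ∎

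*Proof of Theorem 3.* Here $t^2\sim2\log p$ and $pq\to\Lambda:=C_\alpha(c/2)^{a/2}$. Since $1-2/a<(a-2)/(a-1)$, Theorem 1(a) applies to both $g_\alpha$ and $g_{\alpha'}$ with $b$ slightly below $a$. Lemma 2, with $a<b<\min(e_*\alpha',8)$, gives $d_{TV}(m_{\alpha'}^{\otimes p},\phi^{\otimes p})\to0$. By Lemma 3 and the sufficiency of $Z$ under $S_g$, it remains to find the limit of $d_{TV}(m_\alpha^{\otimes p},\phi^{\otimes p})$.

The event $\max_j|Z_j|>(1+\epsilon)t$ has vanishing probability under $\phi^{\otimes p}$. By Lemma 5, its probability under $m_\alpha^{\otimes p}$ is at least $1-\exp\{-(1-C\epsilon)\Lambda\}-o(1)$. This bounds the distance from below.

For the upper bound, let $G=D_0\cup(D_1\cap\{|Z|\le(1-\epsilon)t\})$. Then $pP(G^c)\to(1-2\epsilon)^{-a}\Lambda$. The law of $Z$ given $G$ has density $(\ell_0+\ell_1)/P(G)$ relative to $\phi$. By Lemmas 1 and 5, its chi-square divergence from $\phi$ is at most
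$$
C\big\{\|\ell_0-1\|_{(2)}^2+\|\ell_1\|_{(2)}^2+P(G^c)^2\big\}=o(1/p).
$$
Its $p$-fold product is therefore within $o(1)$ of $\phi^{\otimes p}$. Hence
$$
d_{TV}(m_\alpha^{\otimes p},\phi^{\otimes p})\le1-P(G)^p+o(1)\to1-\exp\{-(1-2\epsilon)^{-a}\Lambda\}.
$$
Let $\epsilon\to0$. ∎

*Proof of Theorem 4.* It suffices to work on $\{\alpha^0\in A\}$ for a compact interval $A$ inside the stated range. For $\alpha\in A$, Theorem 1(a) applies with $1+1/(1-\theta)<b<e_*\alpha$. By Theorem 2(a) and Lemma 4, we may work in the sequence model on $A$. Note that $\inf_AI_p\ge p^c$ for large $p$.

*Step 1: the posterior rate.* Let $\pi(\alpha)=P_\alpha(|Z_1|>4\sqrt L)$. Uniformly on $A$ we have $\pi(\alpha)\ge c\Lambda_p(\alpha)/p$, while $D_0$ contributes at most $r^{8-o(1)}=o(\pi(\alpha))$ to this probability. Outside $D_0$ we have $\log|\xi_1|>L/2$. So (1) gives
$$
\pi'(\alpha)=E\big[\partial_\alpha\log g_\alpha(\xi_1);\,|Z_1|>4\sqrt L\big]\le-\tfrac14e_*L\,\pi(\alpha).
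$$
The observed fraction $\hat\pi$ of such exceedances satisfies $\log\hat\pi-\log\pi(\alpha^0)=O_P(\Lambda_p(\alpha^0)^{-1/2})$. Hence the minimizer of $|\log\hat\pi-\log\pi(\alpha)|$ over $A$ has error $O_P(I_p(\alpha^0)^{-1/2})$. By exchangeability, a posterior draw satisfies
$$
|\alpha^*-\alpha^0|=O_P\big(I_p(\alpha^0)^{-1/2}+I_p(\alpha^*)^{-1/2}\big).
$$
This is polynomially small in $p$, and $\log I_p$ has Lipschitz constant $O(L)$ on $A$. Thus $I_p(\alpha^*)/I_p(\alpha^0)\to1$ in probability, and
$$
I_p(\alpha^0)^{1/2}(\alpha^*-\alpha^0)=O_P(1). \tag{11}
$$

*Step 2: the score.* Fix $\alpha^0$ in the interior of $A$, and take all expectations under $\alpha^0$. Fix $h\ne0$, and put $\delta=hI_p(\alpha^0)^{-1/2}$ and $s=(g_{\alpha^0+\delta}/g_{\alpha^0}-1)/\delta$. For one coordinate,
$$
\frac{m_{\alpha^0+\delta}(Z)}{m_{\alpha^0}(Z)}=1+\delta\psi(Z),\qquad\psi(Z)=E[s(\xi)\mid Z].
$$
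The function $s$ is even. Also $Es(\xi)=E[s(\xi)\xi^2]=0$, because both densities have mass one and variance one. By (1),
$$
s(x)=\delta^{-1}\big(\exp[\delta\{-e_*\log_+|x|+O(1)\}]-1\big).
$$
We show that
$$
E\big(\psi(Z)+\tfrac12e_*L\,1_U\big)^2=o(qL^2) \tag{12}
$$
by treating $D_0$, $D_1$ and $D_2$ in turn.

On $D_0$, Lemma 1 applies with $K$ bounded. With (4), it gives
$$
E\big(E[s1_{D_0}\mid Z]\big)^2=\int\frac{(\mathcal Ts)^2}{\ell}\,\phi\le C\|\mathcal Ts\|_{(4)}^2=O(r^{b'})=o(q).
$$

On $D_1$ we have $|s|\le CL$. Since $\ell\ge c$ on $[-t,t]$ by (4), Lemma 5 gives
$$
E\big(E[s1_{D_1}\mid Z]\big)^2\le CL^2\big\{\|\ell_1\|_{(2)}^2+P(D_1,|Z|>(1-\epsilon)t)\big\}=o(qL^2).
$$

On $D_2$, write $|\xi|=(1-2\epsilon)tr^{-1/2}\zeta$, so that $\zeta\ge1$ and $P(\zeta>x\mid D_2)\le Cx^{-a}$. Then $\log|\xi|=L/2+O(\log L)+\log\zeta$, and
$$
|s+\tfrac12e_*L|\le C(\log L+\log\zeta)+C|\delta|(L+\log\zeta)^2\zeta^{e_*|\delta|}.
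$$
Since $\delta$ is polynomially small, $E[(s+\tfrac12e_*L)^2;D_2]=o(qL^2)$.

Finally, $V$ is determined by $Z$, so Lemma 5 gives $E(P(D_2\mid Z)-1_U)^2\le C\epsilon q$. Combining the four bounds and letting $\epsilon\to0$ proves (12).

*Step 3: the local likelihood.* Let $U_j$ be the event $U$ for coordinate $j$, and put
$$
W=(pq)^{-1/2}\sum_j(q-1_{U_j}).
$$
Since $pq\to\infty$ and $q\to0$, $W$ tends in law to $\mathrm N(0,1)$, and its moment generating function converges as well. By (12) and $E\psi=0$,
$$
\delta\psi(Z_j)=h(pq)^{-1/2}(q-1_{U_j})+\varrho_j,
$$
where the $\varrho_j$ are independent and centered with $E\varrho_j^2=o(1/p)$. It follows that $\sum_j\delta\psi(Z_j)=hW+o_P(1)$, that $\sum_j\delta^2\psi(Z_j)^2\to h^2$, and that $\max_j|\delta\psi(Z_j)|\to0$, the last two in probability. Therefore
$$
\prod_j\frac{m_{\alpha^0+\delta}(Z_j)}{m_{\alpha^0}(Z_j)}-\exp(hW-h^2/2)\to0\quad\text{in probability}.
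$$
The first term is nonnegative with mean one. The second is uniformly integrable with mean tending to one. So the convergence also holds in $L^1$. By dominated convergence, the integral of the absolute difference over any bounded interval of $h$ tends to zero in probability.

The prior factor $\nu(\alpha,\tau)$ is continuous and positive at $\alpha^0$, and (11) controls the posterior outside bounded intervals of $h$. Hence the posterior of $I_p(\alpha^0)^{1/2}(\alpha-\alpha^0)$ is within $o_P(1)$ of $\mathrm N(W,1)$ in total variation. Its median, and the median of any law within $o_P(1)$ of it, is $W+o_P(1)$. Both assertions follow. ∎
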